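# Resampling Fewer than $p$ Observations: The Scale-Enhanced Bayesian Bootstrap in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $e$-value method of Majumdar and Chatterjee uses a bootstrap whose Gamma weights have diverging variance $\tau^2$. A resample then carries about $n/\tau^2$ effective observations, which at their preferred tuning is fewer than the number $p$ of predictors. We ask what such a bootstrap estimates. For least squares, we prove that it is consistent when $p\tau^2/n\to0$, inconsistent when this ratio has a finite positive limit, and consistent again when the ratio diverges. In particular it is consistent for $p$ proportional to $n$, where the ordinary pairs bootstrap fails. In the intermediate window we find the limit exactly, and show that less than a quarter of the variance is lost. The second consistency regime depends on the loss. For a convex loss growing like $|x|^\nu$, the bootstrap reports $2/\nu$ times the squared error of least squares, whatever the accuracy of the estimator being resampled.

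## 1 Introduction

Suppose that we observe
$$Y=X\beta+\epsilon, \tag{1.1}$$
with an $n\times p$ random design $X$ and $p<n$. The generalized bootstrap (Chatterjee and Bose, 2005) approximates the sampling distribution of an estimate $\hat\beta$ by refitting with random observation weights. Majumdar and Chatterjee (2017, 2022) build a variable selection method on it, and their method needs the variance $\tau_n^2$ of the weights to diverge. The first of these papers offers two schemes. One is the $m$-out-of-$n$ bootstrap (Bickel et al., 1997), which draws about $n/\tau_n^2$ observations. The other is the *scale-enhanced Bayesian bootstrap*, a variant of Rubin (1981) with independent Gamma weights. For fixed $p$ the two agree to first order.

The first simulation of Majumdar and Chatterjee (2017) has $n=1000$, $p=60$ and preferred tuning $\tau_n=\log n$. Thus 21 effective observations are used to fit 60 coefficients. An $m$-out-of-$n$ fit is not identified here, while the Gamma fit is, since all its weights are positive. *What does a bootstrap estimate when its resamples have fewer effective observations than parameters?*

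The existing theory known to us does not reach this case. Mammen (1993) proved consistency of the pairs bootstrap for contrasts when $p^{1+\delta}/n\to0$. For $p$ proportional to $n$, El Karoui and Purdom (2018) computed the limiting expected bootstrap variance of least squares with a Gaussian design. They found that the pairs bootstrap overestimates the variance, and proposed weights calibrated numerically to $p/n$. Clarté et al. (2024) extended the variance calculations to regularized generalized linear models. Liang and Ma (2026) resample from a fitted diffusion model instead. The weight distributions in these analyses do not change with $n$, so a resample has effective size of order $n$.

**Main results.** The answer depends on
$$m_n=\frac{n-p}{\tau_n^2},\qquad \gamma_n=\frac{p}{m_n}. \tag{1.2}$$
For least squares we prove a central limit theorem conditional on the data. It allows non-Gaussian designs and errors, and every $p$ with $n-p\gg\tau_n^2\log n$, including $p/n\to1$. The variance of the bootstrap limit is $F(\gamma)$ times the correct one, where $\gamma=\lim\gamma_n$ and $F$ is explicit:
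$$F(0)=F(\infty)=1,\qquad \tfrac34<F(\gamma)<1\quad\text{for }0<\gamma<\infty .$$
So as the resamples shrink, consistency is first lost and then regained. When $p$ is proportional to $n$, no calibration to $p/n$ is needed.

For other convex losses we determine the radius of the bootstrap distribution when $\gamma_n\to\infty$. The loss enters only through its growth exponent. For median and Huber regression, the bootstrap reports twice the squared error of least squares.

**Structure of paper.** Section 2 lists the assumptions, and Section 3 introduces $F$. The theorems are in Section 4. Section 5 evaluates $F$ at the tuning values mentioned above, and Section 6 discusses limitations. All proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|b\|_\Sigma^2=b^T\Sigma b$. The first $k$ entries of $b$ form $b_{[k]}$, and $A^+$ is the Moore–Penrose inverse. Convergence in distribution is denoted by $\leadsto$. We usually drop the subscript $n$ from $\tau_n$ and $m_n$.

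## 2 Preliminaries

### 2.1 Estimation and resampling

Let $X_i^T$ be the rows of $X$. For a loss $\rho$ and positive weights $w$, let
$$\hat\beta_w\in\operatorname*{argmin}_b\sum_{i=1}^n w_i\,\rho(Y_i-X_i^Tb), \tag{2.1}$$
and let $\hat\beta$ be the fit with equal weights. The weights are independent Gamma variables with mean 1 and variance $\tau^2$, independent of the data. The bootstrap uses the conditional law of $(\hat\beta_w-\hat\beta)/\tau$ in place of the law of $\hat\beta-\beta$. We study the exact minimizer (2.1), which defines the scheme, rather than a one-step approximation to it. We assume throughout:

- **(A1)** $\tau_n\to\infty$ and $m_n/\log n\to\infty$.
- **(A2)** The errors are independent of $X$ and i.i.d. from a fixed law with mean 0, variance $\sigma^2>0$ and finite fourth moment.

### 2.2 Designs

Fix $k\ge 1$ and put $q=p-k$. We use one of the following conditions.

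- **(B1)** $X=[\,U+Z\Gamma,\ Z\Lambda\,]$, where $\Gamma$ and $\Lambda$ are nonrandom and $\Lambda$ is nonsingular. The $n\times q$ matrix $Z$ has i.i.d. entries from a fixed sub-Gaussian law with mean 0 and variance 1. The $n\times k$ matrix $U$ is independent of $Z$. Its rows are i.i.d. from a fixed law with mean 0, covariance $\Omega\succ0$ and finite fourth moments.
- **(B2)** The rows of $X$ are i.i.d. $N(0,\Sigma)$, for an arbitrary $\Sigma=\Sigma_n\succ0$.

Under (B2), any $k$ contrasts $L\beta$ with $L\Sigma^{-1}L^T=I_k$ become the first $k$ coefficients after a linear reparametrization. Then (B1) holds with $\Omega=I_k$.

### 2.3 Loss functions

- **(C)** The loss $\rho$ is convex with $\rho(0)=0$. For some $\nu\ge1$, the ratio $\rho(x)/|x|^\nu$ has finite positive limits as $x\to\pm\infty$. For some $c>0$ and $J\ge\nu$, we have $\rho(x)\ge c|x|^J$ on $[-1,1]$.

This includes $|x|^\nu$. With $\nu=1$ it includes the Huber, quantile and log-cosh losses.

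## 3 The variance factor

We first describe the mechanism informally. Choose $c>0$ so that the numbers $h_i=cw_i/(1+cw_i)$ sum to $q$. They approximate the leverages of the weighted least squares fit. A coefficient of that fit has variance proportional to
$$\frac1r-\frac1q,\qquad r=\sum_{i=1}^n h_i(1-h_i). \tag{3.1}$$
For a fixed weight law and $p$ proportional to $n$, this is equivalent to the formula of El Karoui and Purdom (2018). We need it also when $r/q\to0$.

The quantity $r$ counts the observations that are neither interpolated nor ignored. When $\gamma_n\to\infty$, these are the observations with weights comparable to the $p$-th largest weight. Near zero the Gamma distribution function is approximately proportional to $u^{1/\tau^2}$. The log-weights therefore have local density $(n-p)/\tau^2$ around the $p$-th largest. This gives $r\approx m$, exactly the value that consistency requires.

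For finite $\gamma$ the whole Gamma density matters. The function
$$g(x)=\int_0^\infty\frac{xe^{-u}}{1+xu}\,du$$
increases from $0$ to $\infty$ on $(0,\infty)$. Define $F(0)=F(\infty)=1$ and
$$F(\gamma)=\frac{x}{x-\gamma}-\frac1\gamma,\qquad\text{where } g(x)=\gamma\in(0,\infty). \tag{3.2}$$

**Proposition 3.1.** *The function $F$ is continuous on $[0,\infty]$, and $3/4<F(\gamma)<1$ for $0<\gamma<\infty$.*

The lower bound is nearly attained: $x=7$ gives $\gamma\approx1.74$ and $F\approx0.755$.

## 4 Theoretical results

### 4.1 Least squares

**Theorem 4.1.** *Let $\rho(x)=x^2$, assume (A1), (A2) and (B1), and suppose that $\gamma_n\to\gamma\in[0,\infty]$. Then*
$$\sqrt{n-p}\,(\hat\beta-\beta)_{[k]}\leadsto N(0,\sigma^2\Omega^{-1}), \tag{4.1}$$
*and, conditionally on the data, in probability,*
$$\frac{\sqrt{n-p}}{\tau}\,(\hat\beta_w-\hat\beta)_{[k]}\leadsto N\big(0,F(\gamma)\,\sigma^2\Omega^{-1}\big). \tag{4.2}$$

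Call the bootstrap *consistent* if the Kolmogorov distance between the laws on the left of (4.1) and (4.2) tends to zero in probability.

**Corollary 4.2.** *Let $\rho(x)=x^2$ and assume (A1), (A2) and (B1), with no condition on $\gamma_n$.*

1. *The bootstrap is consistent if and only if $\min(\gamma_n,1/\gamma_n)\to0$. In particular it is consistent whenever $\liminf p/n>0$.*
2. *Its equal-tailed 95% interval for any of the first $k$ coefficients has asymptotic coverage at least 91%.*
3. *It is always consistent if the divisor $\tau$ is replaced by $\tau\sqrt{F(\gamma_n)}$.*

**Remark.** Consistency at $\gamma=\infty$ does not follow from the first two moments of the weights. It holds because one Gamma parameter controls both the variance and the behavior at zero. For example, Beta$(\alpha,1)$ weights behave at zero like Gamma weights of shape $\alpha$, and the same proof gives the same limit for $\hat\beta_w-\hat\beta$. After normalization to mean 1, however, their variance is $1/\{\alpha(\alpha+2)\}\sim1/(2\alpha)$. Scaled by its own standard deviation, that bootstrap gives twice the correct variance.

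### 4.2 General convex losses

**Theorem 4.3.** *Assume (A1), (A2), (B2), (C) and $\mathbb E\rho(\epsilon_1)<\infty$. Suppose that $\limsup p/n<1$, $m/p\to0$ and $m/\sqrt p\to\infty$. Then, for any choice of minimizers,*
$$\frac{n-p}{p}\cdot\frac{\|\hat\beta_w-\hat\beta\|_\Sigma^2}{\tau^2}\ \xrightarrow{P}\ \frac{2}{\nu}\,\sigma^2 .$$

The convergence is in joint probability, and hence also holds conditionally on the data, in probability. For least squares the true error $\|\hat\beta-\beta\|_\Sigma^2$ is asymptotic to $\sigma^2p/(n-p)$, so the limit is correct. For a robust estimator, the bootstrap radius is governed by the error variance, the very quantity the estimator is designed to be insensitive to.

**Corollary 4.4.** *Assume (B2) and (C) with $\nu=1$. Let $p/n\to\kappa\in(0,1)$, $\tau\to\infty$ and $\tau^4=o(n)$. For every $K$ there is a bounded symmetric error law for which*
$$\mathbb P\big(\tau^{-2}\|\hat\beta_w-\hat\beta\|_\Sigma^2\ge K\|\hat\beta-\beta\|_\Sigma^2\big)\to1 .$$

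## 5 Numerical illustration

The table evaluates (1.2) and (3.2) at the tuning values used by Majumdar and Chatterjee (2017) for $n=1000$ and $p=60$. The entries come from the limit formula, not from simulation, and the last column has a very small $m$.

| $\tau$ | $n^{0.1}$ | $n^{0.2}$ | $\log n$ | $n^{0.3}$ | $n^{0.4}$ |
|---|---|---|---|---|---|
| $m$ | 236 | 59 | 20 | 15 | 3.7 |
| $\gamma_n$ | 0.25 | 1.0 | 3.0 | 4.0 | 16 |
| $F(\gamma_n)$ | 0.87 | 0.77 | 0.77 | 0.80 | 0.94 |

These five choices cross the window between the two consistency regimes.

## 6 Conclusion

The two diverging-variance schemes are equivalent in fixed dimension and very different beyond it. The $m$-out-of-$n$ fit ceases to be identified once $n/\tau^2<p$. The Gamma scheme enters a second regime of validity for least squares, while for robust losses it can overstate the error by an arbitrary factor.

Our results assume errors independent of the design, and we make no claim under heteroscedasticity. Theorem 4.3 identifies the radius of the bootstrap distribution but not its shape. Finally, the results concern the resampling step of the $e$-value method. They do not establish consistency of its selection rule.

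## Appendix A: Proofs of theoretical results

The fit (2.1) is unchanged by a common rescaling of the weights. We therefore take $w_i$ to be Gamma with shape $\alpha=\tau^{-2}$ and scale 1, so that $m=\alpha(n-p)$. The letter $C$ denotes a constant that may change from line to line.

We use five known results. In the first three, the entries of $Z$ and $z$ are distributed as in (B1), and the constants depend only on that law.

- **(T1)** (Rudelson and Vershynin, 2009, Theorem 1.1.) If $Z$ is $N\times j$ with $N\ge j$, then for $\delta>0$,
$$\mathbb P\{s_{\min}(Z)\le\delta(\sqrt N-\sqrt{j-1})\}\le(C\delta)^{N-j+1}+e^{-N/C}.$$
- **(T2)** (Hanson–Wright; Rudelson and Vershynin, 2013.) For nonrandom $A$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|z^TAz-\operatorname{tr}A|\le C(\|A\|_F\sqrt u+\|A\|u).$$
- **(T3)** (Chevet; Vershynin, 2018, Theorem 8.7.1.) For nonrandom $A$ and $B$,
$$\mathbb E\|AZB\|\le C(\|A\|\|B\|_F+\|A\|_F\|B\|).$$
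- **(T4)** (Thrampoulidis et al., 2015, Theorem 3.) Let $X$, $G$, $\xi$ have independent standard normal entries, let $b$ and $\mu$ range over compact sets, and let $\psi$ be continuous. Put
$$\Phi_1=\min_b\max_\mu\{\mu^TXb+\psi(b,\mu)\},\qquad \Phi_2=\min_b\max_\mu\{\|b\|G^T\mu+\|\mu\|\xi^Tb+\psi(b,\mu)\}.$$
Then $\mathbb P(\Phi_1<a)\le2\mathbb P(\Phi_2\le a)$. If the sets are convex and $\psi$ is convex-concave, also $\mathbb P(\Phi_1>a)\le2\mathbb P(\Phi_2\ge a)$.
- **(T5)** (Kashin's theorem; Szarek, 1978.) For $\kappa<1$, with probability tending to one, all vectors in a uniformly random subspace of $\mathbb R^n$ of dimension at most $\kappa n$ satisfy $\sqrt n\|v\|\le C_\kappa\|v\|_1$.

### Proof of Proposition 3.1

Integration by parts gives
$$xg'(x)=\int_0^\infty\frac{xe^{-u}}{(1+xu)^2}\,du=1-\frac{g(x)}x . \tag{A.1}$$
Continuity at the endpoints follows from $g(x)=x-x^2+2x^3+O(x^4)$ at zero and $g(x)\sim\log x$ at infinity.

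For a smooth function $f$ that is bounded near zero, (A.1) gives
$$\{e^{-1/x}(f-g)\}'=e^{-1/x}x^{-2}\Delta_f,\qquad \Delta_f=x^2f'+f-x .$$
So if $\Delta_f$ has one strict sign apart from isolated zeros, then $f-g$ has that sign.

The inequality $F<1$ is equivalent to $g+g^2<x$. Let $f>0$ solve $f+f^2=x$. Then $\Delta_f=f^4/(1+2f)>0$, so $g<f$, as required.

The inequality $F>3/4$ is equivalent to $g(3g+4)>x(4-g)$. Let $f\in(0,4)$ solve $f(3f+4)=x(4-f)$. Then $f'=(4-f)^2/(16+24f-3f^2)$, and
$$\Delta_f=-\frac{f^3(3f-4)^2}{(4-f)(16+24f-3f^2)} .$$
Hence $g>f$, as required. ∎

### Three lemmas

The first lemma describes the weights near the interpolation boundary.

**Lemma A.1.** *Assume (A1) and $\gamma_n\to\infty$. Let $j\in\{p,q\}$, and let $w_*$ be the $(j+1)$-th largest weight. Then $w_*\xrightarrow{P}0$. Given $w_*$, the other ratios $u_i=w_i/w_*$ are, up to order, independent. Their densities sum to*
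$$m\,(1+o_P(1))\,u^{\alpha-1}e^{-w_*u},$$
*uniformly in $u>0$. Consequently, if $|f(u)|\le C\min(u,1/u)^\delta$ for some $\delta>0$, then*
$$\frac1m\sum_if(u_i)\xrightarrow{P}\int_0^\infty f(u)\,\frac{du}u. \tag{A.2}$$

*Proof.* Let $\Pi$ be the distribution function of $w_1$. Since $\Pi(w_*)$ is Beta$(n-j,j+1)$,
$$\frac{n\Pi(w_*)}{n-j}\xrightarrow{P}1,\qquad \frac{n\{1-\Pi(w_*)\}}{j}\xrightarrow{P}1 .$$
For fixed $a>0$ we have $n\{1-\Pi(a)\}=O(n\alpha)$, and $n\alpha=m+p\alpha=o(j)$. Hence $w_*\xrightarrow{P}0$, and therefore $\Pi(w_*)=(1+o_P(1))\,w_*^\alpha/\Gamma(1+\alpha)$.

Given $w_*$, there are $j$ independent weights conditioned to exceed $w_*$ and $n-j-1$ conditioned to lie below it. By the two limits above, the densities of their ratios sum to
$$(1+o_P(1))\,n\,\frac{w_*^\alpha u^{\alpha-1}e^{-w_*u}}{\Gamma(\alpha)}=(1+o_P(1))\,\alpha(n-j)\,u^{\alpha-1}e^{-w_*u}.$$
Dominated convergence gives the conditional mean in (A.2). The conditional variance is $O_P(1/m)$. ∎

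Now assume (B1). By (T1), $Z$ has rank $q$ with probability tending to one, and we work on this event. For a positive vector $v$, with $V=\operatorname{diag}(v)$, put
$$M_v=V-VZ(Z^TVZ)^{-1}Z^TV .$$
Let $z_i^T$ be the rows of $Z$, and let the columns of $Q$ be an orthonormal basis of $\ker Z^T$. Then
$$y^TM_vy=\min_b\sum_iv_i(y_i-z_i^Tb)^2,\qquad M_v=Q(Q^TV^{-1}Q)^{-1}Q^T. \tag{A.3}$$

Write $h(u)=u/(1+u)$ and $h_i=h(v_i)$. Given a constant $C_0$, call $v$ *regular* if
$$\sum_ih_i=q,\qquad \frac m{C_0}\le r:=\sum_ih_i(1-h_i)\le C_0m,\qquad \#\{i:v_i>C_0\}\le q-\frac m{C_0}.$$
Note that this implies $m\le C_0q$.

The next lemma is the rigorous form of (3.1). Matrices like $M_v$ also arise in sketching and ridgeless regression (Dereziński et al., 2020; Cheng and Montanari, 2024). Here we must allow $q/m$ to be nearly as large as $q$. Step 1 adapts an oversampling argument of Halko et al. (2011), and Step 2 uses the leave-one-out method, as in El Karoui et al. (2013).

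**Lemma A.2.** *Assume (A1) and (B1). Let $v$ and $v'$ be nonrandom regular vectors, possibly equal, and put $r_{vv'}=q-\sum_ih_ih_i'$. Then, uniformly over such vectors,*
$$\|M_v\|=O_P(q/m),\qquad \operatorname{tr}M_v=q(1+o_P(1)),\qquad \frac{\operatorname{tr}(M_vM_{v'})}{q^2}=\frac1{r_{vv'}}-\frac1q+o_P\Big(\frac1m\Big).$$

*Proof.* Primes denote quantities built from $v'$. Observe that
$$r_{vv'}=\frac{r+r'}2+\frac12\sum_i(h_i-h_i')^2\ge \frac m{C_0}.$$

*Step 1: the operator norm.* Let $\ell=\lfloor m/(2C_0)\rfloor$. Choose a set $H$ of $q-\ell$ rows that contains all $i$ with $v_i>C_0$, and let $L$ be its complement. For $\ell\le j<q$, the $(q-j)$-th largest singular value of $Z_H$ is at least the smallest singular value of its first $q-j$ rows. Apply (T1) with $C\delta=1/2$. Outside an event of probability at most $2^{-\ell}+qe^{-q/C}$, that singular value exceeds $j/(C\sqrt q)$ for all such $j$. Hence
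$$\|Z_H^+\|^2\le Cq/m^2,\qquad \|Z_H^+\|_F^2\le Cq/m .$$
Taking $b=Z_H^+y_H$ in (A.3) gives
$$\|M_v\|\le\|V_L\|+\|V_L^{1/2}Z_LZ_H^+\|^2 .$$
Here $\|V_L\|\le C_0$ and $\operatorname{tr}V_L\le(1+C_0)^2r\le Cm$. Applying (T3) conditionally on $Z_H$ proves $\|M_v\|=O_P(q/m)$.

*Step 2: diagonal entries of a regularized matrix.* Put
$$\theta=(\log n/m)^{1/7},\qquad t=\theta m/q,\qquad \lambda=\theta^3m .$$
Then $\theta\to0$, $t=O(\theta)$ and $(\log n)/\lambda=\theta^4$. Cap the weights by setting $\tilde v_i=v_i/(1+tv_i)$, and define
$$B=(Z^T\tilde VZ+\lambda I)^{-1},\qquad K=\tilde VZB,\qquad R=\tilde V-\tilde VZBZ^T\tilde V .$$
Let $B_i$ and $K_i$ be the same matrices with $\tilde v_i$ replaced by 0, so that they are independent of $z_i$. Since $\tilde v_i\le1/t$,
$$\|B\|\le1/\lambda,\qquad K^TK\preceq B/t, \tag{A.4}$$
and likewise for $B_i$ and $K_i$.

Put $c_i=z_i^TB_iz_i$ and $\hat c=\operatorname{tr}B$. With $e_i$ the $i$-th unit vector, the Sherman–Morrison formula gives
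$$R_{ii}=\frac{\tilde v_i}{1+c_i\tilde v_i},\qquad Re_i=R_{ii}(e_i-K_iz_i),\qquad q=\sum_ih(c_i\tilde v_i)+\lambda\hat c . \tag{A.5}$$
The last identity is the trace of $I=B(Z^T\tilde VZ+\lambda I)$.

We work on the event that (T2), with $u=2\log n$, holds for all $i$ and for the matrices $B_i$, $B_i'$ and $K_i^TK_i'$. Its probability tends to one. Since $0\le\operatorname{tr}B_i-\hat c\le1/\lambda$ and $\|B_i\|_F^2\le\operatorname{tr}B_i/\lambda$,
$$\max_i|c_i-\hat c|\le C\theta^2(1+\hat c).$$

Let $\varphi(a)=\sum_ih(av_i)$. For $0<a\le2$, the difference
$$\varphi(a)-q=(a-1)\sum_i\frac{v_i}{(1+av_i)(1+v_i)}$$
has absolute value at least $|a-1|r/2$. Put $C_1=4C_0$.

- If $\hat c>1+2C_1\theta$, then every $c_i$ exceeds $1+C_1\theta$ for large $n$. The right side of the last identity in (A.5) is then at least $\varphi(1+C_1\theta)/(1+t)\ge(q+2\theta m)/(1+t)>q$.
- If $\hat c<1-2C_1\theta$, the same right side is at most $\varphi(1-C_1\theta)+\lambda\le q-2\theta m+\theta^3m<q$.

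Both cases are impossible. Thus $\hat c$ and all the $c_i$ equal $1+O(\theta)$, and uniformly in $i$,
$$R_{ii}=h_i(1+O(\theta)),\qquad \frac{R_{ii}}{\tilde v_i}=(1-h_i+th_i)(1+O(\theta)). \tag{A.6}$$
In particular $\operatorname{tr}R=q(1+O(\theta))$.

*Step 3: products.* The $i$-th rows of $K_i$ and $K_i'$ vanish, so (A.5) gives
$$(RR')_{ii}=R_{ii}R_{ii}'(1+S_i),\qquad S_i=z_i^TK_i^TK_i'z_i .$$
Let $S=\operatorname{tr}(K^TK')$. By (A.4), $\|K_i^TK_i'\|\le1/(t\lambda)$ and $\|K_i^TK_i'\|_F\le C/(t\sqrt\lambda)$. Moreover $K^TK'-K_i^TK_i'$ has rank at most 4 and norm at most $2/(t\lambda)$. Therefore
$$\max_i|S_i-S|\le C\theta^2/t=C\theta q/m. \tag{A.7}$$

To identify $S$, use $\tilde V^{-1}R=I-ZK^T$ and $R'Z=\lambda K'$. These give
$$\sum_i\frac{R_{ii}R'_{ii}}{\tilde v_i}(1+S_i)=\operatorname{tr}(\tilde V^{-1}RR')=\operatorname{tr}R'-\lambda S .$$
By (A.6) and $tq=\theta m$, the sum $\tilde r=\sum_iR_{ii}R'_{ii}/\tilde v_i$ equals $r_{vv'}(1+O(\theta))$. Together with (A.7), this yields
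$$1+S=\frac{\operatorname{tr}R'+\lambda}{\tilde r+\lambda}+O\Big(\frac{\theta q}m\Big)=\frac q{r_{vv'}}+O\Big(\frac{\theta q}m\Big).$$
Summing the diagonal entries of $RR'$, we obtain
$$\operatorname{tr}(RR')=(q-r_{vv'})\frac q{r_{vv'}}+O\Big(\frac{\theta q^2}m\Big). \tag{A.8}$$
The case $v'=v$ shows that $\|R\|_F^2=O_P(q^2/m)$.

*Step 4: removing the regularization.* Put $A=Z^T\tilde VZ$. The matrix
$$E=R-M_{\tilde v}=\tilde VZ(A^{-1}-B)Z^T\tilde V$$
is positive semidefinite, with $\|E\|\le1/t$. Also
$$\operatorname{tr}E\le t^{-1}\operatorname{tr}\{(A^{-1}-B)A\}=\lambda\hat c/t=O(\theta^2q),$$
and hence $\|E\|_F^2\le t^{-1}\operatorname{tr}E=O(\theta q^2/m)$.

By (A.3), $M_{\tilde v}=M_v(I+tM_v)^{-1}$. Thus
$$0\preceq M_v-M_{\tilde v}\preceq t\|M_v\|\,M_{\tilde v}\preceq t\|M_v\|\,R,$$
and $t\|M_v\|=O_P(\theta)$ by Step 1. It follows that $\operatorname{tr}(M_v-R)=o_P(q)$ and $\|M_v-R\|_F=o_P(q/\sqrt m)$. The lemma now follows from (A.6), (A.8) and the Cauchy–Schwarz inequality. ∎

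**Lemma A.3.** *Under the conditions of Theorem 4.1, let $P_w=M_w/\operatorname{tr}M_w$, and let $w'$ be an independent copy of $w$. Then*
$$m\operatorname{tr}P_w^2\xrightarrow{P}F(\gamma),\qquad m\operatorname{tr}(P_wP_{w'})\xrightarrow{P}0,\qquad \sqrt m\,\|P_w\|\xrightarrow{P}0 .$$

*Proof.* Suppose first that $\gamma=0$. Then $q=o(m)$ and $n\alpha\sim m$. Chebyshev's inequality gives $m^{-1}\sum_iw_i^j\xrightarrow{P}(j-1)!$ for each $j\ge1$. Also $\sum_iw_iw_i'=O_P(n\alpha^2)=o_P(m)$.

With $W=\operatorname{diag}(w)$, the matrix $W-M_w$ has rank $q$ and lies between $0$ and $W$. Its eigenvalues are therefore bounded by the $q$ largest weights, so
$$\operatorname{tr}(W-M_w)\le\Big(q\sum_iw_i^2\Big)^{1/2},\qquad \|W-M_w\|_F^2\le\Big(q\sum_iw_i^4\Big)^{1/2}.$$
Both bounds are $o_P(m)$. Finally $\|M_w\|\le(\sum_iw_i^4)^{1/4}=O_P(m^{1/4})$. The three claims follow.

For $\gamma>0$, choose $c$ with $\sum_ih(cw_i)=q$, and put $v=cw$. Then $P_w=P_v$. We check that $v$ is regular with probability tending to one, for a suitable $C_0$.

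*Case $0<\gamma<\infty$.* Again $n\alpha\sim m$. For bounded $f$ with $|f(u)|\le Cu$, Chebyshev's inequality gives
$$\frac1m\sum_if(w_i)\xrightarrow{P}\int_0^\infty f(u)e^{-u}\,\frac{du}u .$$
Taking $f(u)=h(au)$ shows that $c\xrightarrow{P}x=g^{-1}(\gamma)$. By (A.1), $r/m\xrightarrow{P}1-\gamma/x$. Taking $f(u)=1\{u>a\}$ with $a$ large verifies the third regularity condition.

*Case $\gamma=\infty$.* Apply (A.2) with $j=q$. The choice $f(u)=h(au)-1\{u>1\}$ gives
$$\frac1m\Big\{\sum_ih(au_i)-q\Big\}\xrightarrow{P}\log a,$$
so $cw_*\xrightarrow{P}1$. The choice $f=h(1-h)$ then gives $r/m\xrightarrow{P}1$. The choice $f(u)=1\{1<u\le e\}$ gives $\#\{i:u_i>e\}=q-m+o_P(m)$. So $C_0=3$ works.

In both cases we used that multiplying the argument of $h(1-h)$ by $1+o(1)$ multiplies its value by $1+o(1)$, uniformly. In both cases $m(1/r-1/q)\xrightarrow{P}F(\gamma)$. Lemma A.2, applied conditionally on the weights, proves the first and third claims.

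For the second claim, condition on $w$ and on the unordered entries of $w'$. Then $r_{vv'}=\sum_i(1-h_i)h_i'$ is a permutation statistic with mean $a_n=q(n-q)/n$ and variance
$$\frac1{n-1}\sum_i\Big(h_i-\frac qn\Big)^2\sum_i\Big(h_i'-\frac qn\Big)^2\le\frac{a_n^2}{n-1}.$$
Hence
$$\frac1{r_{vv'}}=\Big(\frac1q+\frac1{n-q}\Big)(1+o_P(1))=\frac1q+o_P\Big(\frac1m\Big),$$
because $m=O(q)$ and $m=o(n-q)$. Lemma A.2 completes the proof. ∎

### Proof of Theorem 4.1

By the Frisch–Waugh–Lovell identity and $M_wZ=0$,
$$(\hat\beta_w-\beta)_{[k]}=(U^TP_wU)^{-1}U^TP_w\epsilon .$$
Given $Z$ and $w$, the matrix $U^TP_wU$ has mean $\Omega$, and its entries have variance at most $C\operatorname{tr}P_w^2$. So it converges to $\Omega$ in probability.

Let $A$ be a symmetric matrix independent of $(U,\epsilon)$, with $\|A\|\xrightarrow{P}0$ and $\|A\|_F^2\xrightarrow{P}f$ for a constant $f$. We claim that for $a\in\mathbb R^k$,
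$$a^TU^TA\epsilon\leadsto N(0,f\sigma^2a^T\Omega a). \tag{A.9}$$
Given $A$, the variable $\|A\epsilon\|^2$ has mean $\sigma^2\|A\|_F^2$. Both its variance and $\mathbb E\sum_i(A\epsilon)_i^4$ are at most $C\|A\|^2\|A\|_F^2$. Lyapunov's theorem, applied conditionally on $(A,\epsilon)$, proves (A.9).

For equal weights, $(n-q)P_w$ is a projection of rank $n-q$, and (A.9) gives (4.1). Since $\tau\to\infty$, it follows that $\sqrt m(\hat\beta-\beta)_{[k]}=o_P(1)$. It therefore suffices to find the conditional limit of $T=\sqrt m\,a^TU^TP_w\epsilon$.

Let $T'$ be the same quantity computed from $w'$, and put $\omega^2=F(\gamma)\sigma^2a^T\Omega a$. Lemma A.3 and (A.9) give $T\leadsto N(0,\omega^2)$ and $T-T'\leadsto N(0,2\omega^2)$. Hence
$$\mathbb E\big|\mathbb E(e^{iT}\mid\text{data})-e^{-\omega^2/2}\big|^2=\mathbb Ee^{i(T-T')}-2e^{-\omega^2/2}\operatorname{Re}\mathbb Ee^{iT}+e^{-\omega^2}\to0 .$$
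The conditional characteristic functions converge in probability for every $a$, which proves (4.2). ∎

### Proof of Corollary 4.2

Every subsequence has a further subsequence along which $\gamma_n$ converges in $[0,\infty]$. Theorem 4.1 and Proposition 3.1 give parts 1 and 3. Along such a subsequence, the limiting coverage is
$$\mathbb P\{|N(0,1)|\le z_{0.975}\sqrt{F(\gamma)}\},$$
which exceeds $0.91$ because $F>3/4$. ∎

### Proof of Theorem 4.3

By equivariance, take $\Sigma=I$ and $\beta=0$. Put $s=\sqrt{\gamma_n}\to\infty$. We must show that $\|\hat\beta_w-\hat\beta\|/s\xrightarrow{P}y_*:=\sigma\sqrt{2/\nu}$.

*Step 1: the center is negligible.* We have $|x|\le C\{1+\rho(x)\}$ and $\sum_i\rho(\epsilon_i-X_i^T\hat\beta)\le\sum_i\rho(\epsilon_i)$. So $\|X\hat\beta\|_1\le Cn\{1+\mathbb E\rho(\epsilon_1)\}$ with probability tending to one. By (T1) and (T5), with probability tending to one,
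$$\|\hat\beta\|\le C\{1+\mathbb E\rho(\epsilon_1)\}, \tag{A.10}$$
where $C$ depends only on $\rho$ and $\limsup p/n$. It remains to treat $\|\hat\beta_w\|/s$.

*Step 2: reduction to a scalar problem.* This use of (T4) follows Thrampoulidis et al. (2018). Let $u_i$ be as in Lemma A.1 with $j=p$, and define
$$\rho_n(v)=\rho(sv)/s^\nu,\qquad \mathcal L(v)=m^{-1}\sum_iu_i\rho_n(v_i).$$
With $\mathcal L^*$ the convex conjugate, $\hat\beta_w/s$ minimizes
$$\Psi(b)=\mathcal L(\epsilon/s-Xb)=\sup_\mu\{\mu^T(\epsilon/s-Xb)-\mathcal L^*(\mu)\}.$$

Apply (T4) conditionally on $w$ and $\epsilon$. To do so, restrict $\mu$ to compact convex sets increasing to the interior of the domain of $\mathcal L^*$, and pass to the monotone limit. This limit commutes with minimization over a compact set.

In the auxiliary problem, among vectors $b$ of norm $y$, the direction $-\xi$ is best for every $\mu$. Writing $z=\epsilon/s+yG$, the auxiliary value at radius $y$ is therefore
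$$\ell_n(y)=\sup_\mu\{\mu^Tz-y\|\xi\|\|\mu\|-\mathcal L^*(\mu)\}=\min\{\mathcal L(v):\|z-v\|\le y\|\xi\|\}.$$
The first expression shows that $\ell_n$ is convex. For compact $I\subset[0,\infty)$ and $y_1>0$, (T4) gives
$$\begin{aligned}\mathbb P\Big(\min_{\|b\|\in I}\Psi(b)<a\Big)&\le2\,\mathbb P\Big(\min_I\ell_n\le a\Big),\\ \mathbb P\Big(\min_{\|b\|\le y_1}\Psi(b)>a\Big)&\le2\,\mathbb P\Big(\min_{[0,y_1]}\ell_n\ge a\Big).\end{aligned} \tag{A.11}$$

*Step 3: bounds on the envelope.* Define
$$\mathcal E_n(z,u)=\min_v\{(z-v)^2+u\rho_n(v)\}\in[0,z^2].$$
By (C), $\rho_n$ converges locally uniformly to a function $\rho_\infty$ that is positively homogeneous of degree $\nu$. Hence $\mathcal E_n$ converges locally uniformly to the corresponding envelope $\mathcal E_\infty$. For $s\ge1$ we also have
$$C^{-1}\min(|v|^\nu,|v|^J)\le\rho_n(v)\le C(1+|v|^\nu).$$

For $u\le1$, the choices $v=0$ and $v=z$ give
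$$\mathcal E_n(z,u)\le\min\{z^2,Cu(1+|z|^\nu)\}\le C(1+|z|^3)u^{1/J}.$$
For $u>1$, the minimizer satisfies $u\rho_n(v)\le z^2$, so $|v|\le C(1+z^2)u^{-1/J}$. Moreover $z^2-\mathcal E_n(z,u)\le2|z||v|$. Consequently, for each fixed $\zeta>0$, the function
$$f_n(z,u)=\mathcal E_n(z,u/\zeta)-z^21\{u>1\}$$
satisfies
$$|f_n(z,u)|\le C(1+|z|^3)\min(u,1/u)^{1/J}. \tag{A.12}$$

*Step 4: the limit of $\ell_n$.* Fix $y>0$. Lagrange duality gives $\ell_n(y)=\sup_{\zeta>0}D_n(\zeta)$, with the concave function
$$D_n(\zeta)=\frac\zeta m\Big\{\sum_{i:u_i>1}z_i^2-y^2\|\xi\|^2\Big\}+\frac\zeta m\sum_if_n(z_i,u_i).$$
The first sum has exactly $p$ terms. The expression in braces thus has mean $p\sigma^2/s^2=m\sigma^2$ and variance $O(p)=o(m^2)$.

For the second sum, condition on $w_*$. By Lemma A.1, (A.12) and (A2), the sum of the conditional absolute moments of order $4/3$ is $O_P(m)$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\eta_i|^{4/3}\le2\sum_i\mathbb E|\eta_i|^{4/3}$ for independent centered $\eta_i$. So the second sum differs from its conditional mean by $O_P(m^{3/4})$. By dominated convergence,
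$$\frac1m\sum_if_n(z_i,u_i)\xrightarrow{P}\mathbb E\int_0^\infty\big[\mathcal E_\infty(yG_1,u/\zeta)-y^2G_1^21\{u>1\}\big]\frac{du}u .$$

Homogeneity gives $\mathcal E_\infty(yG_1,u)=y^2\mathcal E_\infty(G_1,y^{\nu-2}u)$. After a change of variable, the last limit equals $y^2\{C_\rho+\log(y^{\nu-2}/\zeta)\}$, where $C_\rho$ is its finite value at $y=\zeta=1$. Therefore
$$D_n(\zeta)\xrightarrow{P}\zeta\big[\sigma^2+y^2\{C_\rho+(\nu-2)\log y-\log\zeta\}\big].$$
This limit has a unique interior maximum. Since $D_n$ is concave, the suprema converge as well:
$$\ell_n(y)\xrightarrow{P}\ell(y)=e^{C_\rho-1}\,y^\nu\exp(\sigma^2/y^2).$$
The unique minimizer of $\ell$ is $y_*$.

*Step 5: location of the minimizers.* Fix $0<\delta<y_*$, and let $I=[0,y_*-\delta]\cup\{y_*+\delta\}$. Choose $a$ with
$$\ell(y_*)<a<\min\{\ell(y_*-\delta),\ell(y_*+\delta)\}.$$
By Step 4 and convexity, $\ell_n(y_*)<a<\min_I\ell_n$ with probability tending to one. By (A.11), with probability tending to one,
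$$\min_{\|b\|\le y_*+\delta}\Psi(b)<\min_{\|b\|\in I}\Psi(b);$$
for strictness, apply its two inequalities with two different such values of $a$. Since $\Psi$ is convex, every global minimizer then has norm in $(y_*-\delta,y_*+\delta)$. ∎

### Proof of Corollary 4.4

The conditions on $\tau$ give (A1) and $\sqrt p\ll m\ll p$. For $a>1$, let the errors be symmetric, with $|\epsilon_1|=a$ with probability $1/a$ and $|\epsilon_1|=1$ otherwise. Since $\nu=1$, the mean $\mathbb E\rho(\epsilon_1)$ is bounded in $a$. So the bound (A.10) on $\|\hat\beta-\beta\|_\Sigma$ does not depend on $a$. On the other hand $\sigma^2\ge a$, and Theorem 4.3 gives
$$\tau^{-2}\|\hat\beta_w-\hat\beta\|_\Sigma^2\xrightarrow{P}\frac{2\kappa\sigma^2}{1-\kappa}.$$
Taking $a$ large completes the proof. ∎

## References

Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* 7.

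Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. *Ann. Statist.* 33.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52.

Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.

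Liang, C. and Ma, W. (2026). Diffusion bootstrap for high-dimensional linear models. arXiv:2607.24324.

Majumdar, S. and Chatterjee, S. (2017). Fast and general best subset selection using data depth and resampling. arXiv:1706.02429.

Majumdar, S. and Chatterjee, S. (2022). Feature selection using e-values. *ICML*.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* 21.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9.

Rudelson, M. and Vershynin, R. (2009). The smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

Szarek, S. J. (1978). On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. *Bull. Acad. Polon. Sci.* 26.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64.

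Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
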